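# Sparse ZZ feature maps induce Gaussian kernels at any number of qubits: sharp error bounds and exact metrics beyond one layer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The one-layer ZZ kernel is known to agree, through second order in the bandwidth $s$, with a Gaussian kernel of metric $I+\pi^2Q$, where $Q$ is the signless Laplacian of the entanglement graph. That Taylor expansion holds at a fixed number of qubits and controls only kernel values near one. We replace it by a uniform estimate of exact order. Over graphs of any size with maximum degree $\Delta$, and over all inputs in $[-1,1]^k$, the worst-case error of the Gaussian surrogate is $\Theta(\min\{1,s\sqrt\Delta+s^2\Delta^2\})$. At every fixed depth we prove an expansion of the log-kernel whose range and constants do not depend on the number of qubits. We evaluate the metric exactly for two layers on every graph and for all depths on the path, and show that symbolic evaluation on general graphs is NP-hard at three layers. Lower bounds on the metric then give a uniform error $\mathcal O(s)$ for two layers on all bounded-degree graphs, and for any fixed depth on large paths, cycles and tori. The degree restriction is necessary: with two layers and full entanglement, the kernel converges to an explicit non-Gaussian limit.

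## I. INTRODUCTION

The behaviour of a fidelity kernel depends strongly on the scale at which data enter the circuit (Shaydulin & Wild, 2022; Canatar et al., 2023). At small scales these kernels look Gaussian. Haug, Self, and Kim (2023) describe them by a Gaussian weighted with the quantum Fisher information metric, and Flórez-Ablan, Roth, and Schnabel (2025) explain the resemblance analytically for separable circuits.

For the entangling ZZ map of Havlíček et al. (2019), Tekeli (2026) proved that one layer gives
$$1-K(\mathbf x,\mathbf x')=s^2\,\mathbf u^\top(I+\pi^2Q)\mathbf u+\mathcal O(s^3),\qquad \mathbf u=\mathbf x-\mathbf x',$$
and that some quadratic form $M_L$ plays the same role at depth $L$. That paper leaves open the dependence on the number of qubits, a closed form for $L\ge2$, and positive definiteness for $L\ge2$. The expansion also cannot identify the profile of the kernel, since $e^{-t}$ and $1/(1+t)$ fit it equally well.

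Toufah, Kadim, and El Hafidi (2026) extend the second-order calculation to three-body phases. They express the two-layer metric as a covariance matrix in a $2^k$-dimensional state, which they evaluate numerically. Egginger et al. (2026) give polynomial-time algorithms for two-layer kernels with all-to-all coupling.

Gaussian behaviour in local quantum systems has a wider literature. It includes zero-free regions for shallow circuits (Bravyi, Gosset, & Movassagh, 2021), cluster expansions of the Loschmidt echo (Wild & Alhambra, 2023), Berry–Esseen bounds (Cramer et al., 2026), and asymptotic normality of shallow-circuit states in shrinking neighbourhoods (Yang, 2024). Our zero-free lemma belongs to this tradition. For kernels, the remainder must in addition be small relative to $s^2\mathbf u^\top M_L\mathbf u$ for every pair of inputs. This requires both a Euclidean remainder bound and a lower bound on $M_L$.

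We obtain five results.

1. **The exact order of the one-layer error.** We give matching upper and lower bounds in $s$ and $\Delta$, valid for any number of qubits (Proposition 1).
2. **A qubit-independent expansion at every depth.** The remainder in $\log K$ is $\mathcal O(s^3\|\mathbf u\|^2)$ on a bandwidth range that does not shrink with the system (Proposition 2).
3. **Exact metrics beyond one layer.** We evaluate $M_2$ on every graph and $M_L$ on the path, and identify an obstruction at three layers (Propositions 3–5).
4. **Positive definiteness.** We prove size-independent lower bounds on $M_L$, which make the Gaussian approximation uniform (Proposition 6 and Corollary 1).
5. **A non-Gaussian limit.** We find the large-system kernel of the fully entangled two-layer map, which is the Qiskit default (Proposition 7).

Section II develops the general theory and Section III applies it to linear and full entanglement. Sections IV–VI give the discussion, limitations and conclusions. The longer proofs are in the appendices.

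## II. METHODS

### A. The feature map and its Gaussian surrogate

#### *1. Setup and notation*

Let $G=(V,E)$ be a simple graph on $k$ vertices with maximum degree at most $\Delta\ge1$. For a real shift $a$, put
$$D(\mathbf y)=\exp\Big(-\mathrm i\Big[\sum_{j\in V}y_jZ_j+\sum_{\{i,j\}\in E}(a-y_i)(a-y_j)Z_iZ_j\Big]\Big).$$
The encoded state is $|\phi(\mathbf y)\rangle=[D(\mathbf y)H^{\otimes k}]^L|0\rangle^{\otimes k}$, and the kernel is $K=|\langle\phi(s\mathbf x')|\phi(s\mathbf x)\rangle|^2$. Inputs lie in $[-1,1]^k$, and unmarked vector norms are Euclidean. The ZZ convention is $a=\pi$ and the unshifted convention is $a=0$. We abbreviate
$$\theta=a^2,\qquad q=e^{2\mathrm i\theta},\qquad c=\cos2\theta,\qquad b=2|a|+1,\qquad n=\lceil L/2\rceil .$$

Let $\mathcal T$ consist of the singletons and the edges of $G$. For $S\subseteq V$, write $Z_S$ and $X_S$ for Pauli products, $\chi_S(z)=\prod_{j\in S}z_j$ for the parity of a uniform sign vector $z$, and $\partial S$ for the set of edges with exactly one end in $S$. The data-dependent angles are
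$$\vartheta_{\{j\}}(\mathbf y)=y_j,\qquad \vartheta_{\{i,j\}}(\mathbf y)=-a(y_i+y_j)+y_iy_j .$$
Their linear part is $W\mathbf y$, where the $|\mathcal T|\times k$ matrix $W$ satisfies $W^\top W=I+a^2Q$.

Let $R^\ell_T=Z_T$ for odd $\ell$ and $R^\ell_T=X_T$ for even $\ell$. Define
$$D_\ell=e^{-\mathrm i\theta\sum_{e\in E}R_e^\ell},\qquad P_{\ell,T}=(D_{\ell-1}\cdots D_1)^\dagger R^\ell_T\,(D_{\ell-1}\cdots D_1).$$
The gates within a layer commute, so $P_{\ell,T}$ is supported in the ball $\mathcal B_{\ell-1}(T)$ of radius $\ell-1$ about $T$. Moving the Hadamards to the left shows that, up to a data-independent unitary, the encoded state is
$$\Phi_L(\mathbf y)\cdots\Phi_1(\mathbf y)|+\rangle,\qquad \Phi_\ell(\mathbf y)=\prod_{T\in\mathcal T}e^{-\mathrm i\vartheta_T(\mathbf y)P_{\ell,T}},\tag{1}$$
where $|+\rangle=H^{\otimes k}|0\rangle^{\otimes k}$. The Fubini–Study metric at the origin, which is the second-order coefficient of $1-K$ (Tekeli, 2026, Proposition 3), is therefore
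$$\mathbf u^\top M_L\mathbf u=\operatorname{Var}_{|+\rangle}\Big(\sum_{\ell=1}^L\sum_{T\in\mathcal T}(W\mathbf u)_TP_{\ell,T}\Big).\tag{2}$$

The surrogate is $K_{\rm twin}=\exp(-s^2\mathbf u^\top M_L\mathbf u)$. A relative error in its exponent gives a uniform error in the kernel, because
$$|e^{-t(1+\varepsilon)}-e^{-t}|\le|\varepsilon|\,te^{-t/2}\le|\varepsilon|\qquad(t\ge0,\ |\varepsilon|\le\tfrac12).\tag{3}$$

#### *2. The sharp error for a single layer*

**Proposition 1 (Sharp uniform error).** *Let $L=1$ and $a\ne0$. There are constants $c_1,C_1>0$, depending only on $a$, such that for $s\le c_1/\Delta$,*
$$-\log K=(1+\varepsilon)\,s^2\,\mathbf u^\top(I+a^2Q)\mathbf u,\qquad|\varepsilon|\le C_1\big(s\sqrt\Delta+s^2\Delta^2\big).\tag{4}$$
*Let $\mathcal E(\Delta,s)$ be the supremum of $|K-K_{\rm twin}|$ over all graphs of maximum degree at most $\Delta$ and all inputs. Then, for all integers $\Delta\ge1$ and all $s>0$,*
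$$\mathcal E(\Delta,s)\asymp\min\{1,\ s\sqrt\Delta+s^2\Delta^2\},\tag{5}$$
*with implied constants depending only on $a$.*

The proof is in Appendix B. The first term comes from the product $y_iy_j$ in the pair phase. The second comes from four-cycles, a familiar obstruction to normality of quadratic forms (de Jong, 1987).

#### *3. The expansion at arbitrary depth*

**Proposition 2 (Qubit-independent expansion).** *Put $\rho=(128\,bL\Delta^{2L-1})^{-1}$ and $C_2=280\,bL\Delta\rho^{-2}$. For every $k$ and every $s\le\rho/2$, we have $K>0$ and*
$$\big|\log K+s^2\mathbf u^\top M_L\mathbf u\big|\le C_2\,s^3\|\mathbf u\|^2.\tag{6}$$
*If $a=0$, then $M_L=n^2I$ and the right side may be replaced by $2C_2\rho^{-1}s^4\|\mathbf u\|^2$.*

The proof is in Appendix A. Neither proposition requires $s\|\mathbf u\|$ to be small.

### B. The metric of deeper circuits

#### *1. Two layers on any graph*

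For $S\subseteq V$, $\sigma\in\{\pm1\}^S$ and $v\notin S$, let $\eta_v(\sigma)=2\theta\sum_{j\in S,\,j\sim v}\sigma_j$. Define
$$\omega(S,T)=2^{-|S|}\sum_{\sigma}\chi_{S\cap T}(\sigma)\prod_{v\in T\setminus S}\mathrm i\sin\eta_v(\sigma)\prod_{v\notin S\cup T}\cos\eta_v(\sigma),\tag{7}$$
and put $\mu(S)=\omega(S,\varnothing)$.

**Proposition 3 (Two-layer metric).** *For every graph and every shift,*
$$M_2=I+a^2Q+W^\top\Sigma W,$$
*where, for $S,T\in\mathcal T$,*
$$\Sigma_{S,T}=\mu(S\triangle T)-\mu(S)\mu(T)+\operatorname{Re}\big[\omega(S,T)+\omega(T,S)\big].$$
*Each sum (7) that occurs has at most sixteen terms.*

*Proof.* Let $|\psi\rangle=D_1|+\rangle$. By (2), $\mathbf u^\top M_2\mathbf u$ is the variance of $\sum_T(W\mathbf u)_T(Z_T+X_T)$ in $\psi$. This is the covariance expression of Toufah et al. (2026).

The amplitudes of $\psi$ are $2^{-k/2}\exp(-\mathrm i\theta\sum_e\chi_e(z))$. Hence the $Z_T$ have mean zero and identity covariance, contributing $W^\top W$. Flipping the signs in $S$ changes $\chi_e$ exactly when $e\in\partial S$, so
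$$\langle\psi|Z_TX_S|\psi\rangle=\mathbb E_z\Big[\chi_T(z)\,q^{\sum_{e\in\partial S}\chi_e(z)}\Big].\tag{8}$$
Given $z|_S=\sigma$, the power of $q$ equals $\prod_{v\notin S}e^{\mathrm iz_v\eta_v(\sigma)}$. Averaging the remaining independent signs shows that (8) equals $\omega(S,T)$. Since $X_SX_T=X_{S\triangle T}$, the remaining covariances add up to $\Sigma$. ■

Wang et al. (2018) obtain similar cosine products for one round of the quantum approximate optimisation algorithm (QAOA), and treat deeper QAOA circuits on a ring by free fermions. We use that method next; see also Terhal and DiVincenzo (2002).

#### *2. Every depth on the path*

Let $G=P_k$. Define $\gamma_{2j-1}=Y_1\cdots Y_{j-1}X_j$, $\gamma_{2j}=Y_1\cdots Y_{j-1}Z_j$, and $\gamma(f)=\sum_pf_p\gamma_p$ for $f\in\mathbb C^{2k}$. Then
$$Y_j=\mathrm i\gamma_{2j-1}\gamma_{2j},\qquad X_jX_{j+1}=\mathrm i\gamma_{2j}\gamma_{2j+1},\qquad Z_jZ_{j+1}=-\mathrm i\gamma_{2j-1}\gamma_{2j+2}.$$
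These identities write each $R_T^\ell$ as $\gamma(f_1)\cdots\gamma(f_m)$, where $m<2k$ and the $f_i$ are multiples of coordinate vectors.

Let $\Theta_\ell$ be the rotation that maps $e_p\mapsto c\,e_p-\sin(2\theta)e_r$ and $e_r\mapsto\sin(2\theta)e_p+c\,e_r$ in each of the following planes, for $1\le j<k$, and fixes the other coordinates:

- $(p,r)=(2j-1,2j+2)$ if $\ell$ is odd;
- $(p,r)=(2j+1,2j)$ if $\ell$ is even.

Put
$$F_{\ell,T}=\Theta_1\cdots\Theta_{\ell-1}[f_1\cdots f_m],\qquad\Omega=I-\mathrm i\sum_{j<k}\big(e_{2j}e_{2j+1}^\top-e_{2j+1}e_{2j}^\top\big).$$
Given a matrix $F$, append $e_1$ as a last column if the number of columns is odd. Let $\operatorname{pf}F$ be the Pfaffian of the antisymmetric matrix that agrees with $F^\top\Omega F$ above the diagonal.

**Proposition 4 (Linear entanglement).** *On the path, at every depth, $M_L=W^\top\Gamma W$ with*
$$\Gamma_{S,T}=\sum_{\ell,\ell'=1}^L\operatorname{Re}\Big(\operatorname{pf}[F_{\ell,S}\ F_{\ell',T}]-\operatorname{pf}F_{\ell,S}\,\operatorname{pf}F_{\ell',T}\Big).$$
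*All these Pfaffians have order less than $4k$.*

*Proof.* Each gate of $D_\ell$ is $e^{-\theta\gamma_p\gamma_r}$ for a listed pair $(p,r)$. Thus $D_\ell^\dagger\gamma(f)D_\ell=\gamma(\Theta_\ell f)$, and $P_{\ell,T}$ is the ordered product of $\gamma(f)$ over the columns $f$ of $F_{\ell,T}$.

We have $|+\rangle\langle+|=(1+\gamma_1)\varrho$, where $\varrho=2^{-k}\prod_{j<k}(1+\mathrm i\gamma_{2j}\gamma_{2j+1})$ is a fermionic Gaussian state with two-point matrix $\Omega$. Odd products are traceless, so $|+\rangle$ and $\varrho$ give the same expectation to even products. By Wick's theorem, that expectation is the Pfaffian of the ordered pair expectations (Bravyi, 2005). Odd products reduce to even ones through $\gamma_1|+\rangle=|+\rangle$. Substitution in (2) gives the formula. ■

The entry $(M_L)_{ij}$ is a covariance of operators supported in $\mathcal B_L(i)$ and $\mathcal B_L(j)$. For a cycle with $k>4L$, it can therefore be read from the middle of a long path.

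#### *3. An obstruction at three layers*

Up to a phase, each gate of $D_\ell$ is $\tfrac12(1+R)+\tfrac q2(1-R)$ for a real Pauli product $R$. By (2), each entry of $M_L$ has the form
$$p_0(q)+a\,p_1(q)+a^2p_2(q),$$
where the $p_j$ are Laurent polynomials with rational coefficients. They are unique, because infinitely many shifts share each value of $q$. For $L=2$, Proposition 3 produces them in polynomial time.

**Proposition 5 (Hardness).** *Given $G$ and a vertex $v$, it is NP-hard to compute the degree of the polynomial $p_0$ of $(M_3)_{vv}$.*

The idea of reading a maximum cut from a Laurent exponent is due to Wang et al. (2025), who used it for QAOA; see also Hadfield (2026).

*Proof.* Here $p_0=\operatorname{Var}(P_{1,v}+P_{2,v}+P_{3,v})$. The operator $X_V$ fixes $|+\rangle$, commutes with $P_{2,v}$, and anticommutes with $P_{1,v}$ and $P_{3,v}$. With $d=\deg v$ and $\mu(\{v\})=c^d$, this gives
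$$p_0=3-c^{2d}+2\operatorname{Re}\langle\psi|Z_vD_2^\dagger Z_vD_2|\psi\rangle .$$
The operator in the last term is $\prod_{j\sim v}e^{-2\mathrm i\theta X_vX_j}$. Expand it and use (8), noting that $\mu$ is real:
$$p_0=3-c^{2d}+2\sum_{S}\Big(\frac{q+q^{-1}}2\Big)^{d-|S|}\Big(\frac{q-q^{-1}}2\Big)^{|S|}\mathbb E_z\,q^{\sum_{e\in\partial S}\chi_e(z)} .$$
The sum is over sets $S$ of neighbours of $v$ of even size. Each summand has degree $d+|\partial S|$ and a positive leading coefficient. Hence $\deg p_0=d+\max_S|\partial S|$ whenever this maximum exceeds $d$.

Let $G_0$ be a graph with $k_0$ vertices and at least one edge, and put $m=2k_0$. Replace each vertex by $m$ independent copies and each edge by a complete bipartite graph. Add a vertex $v$ adjacent to all others, so that $d=m^2/2$. If $S$ contains $t_j$ copies of vertex $j$, then
$$|\partial S|=\sum_jt_j+\sum_{\{i,j\}\in E(G_0)}\big[t_i(m-t_j)+t_j(m-t_i)\big].$$
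This is affine in each $t_j$, so it has a maximiser with all $t_j\in\{0,m\}$, for which $|S|$ is even. The maximum exceeds $m^2\operatorname{MaxCut}(G_0)$ by an amount in $[0,m^2/2]$, and in particular it exceeds $d$. Therefore
$$\operatorname{MaxCut}(G_0)=\lfloor(\deg p_0-d)/m^2\rfloor .$$
Computing the maximum cut of a simple graph is NP-hard (Garey, Johnson, & Stockmeyer, 1976). ■

### C. Positive definiteness and uniform accuracy

**Proposition 6 (Lower bounds on the metric).** *Put $r=2n-2$.*

*(i) For $L\le2$, every graph and every shift satisfy $M_L\succcurlyeq I$.*

*(ii) Suppose each vertex is the midpoint of a path of length $2r$ that is the only shortest path between its ends. Then $M_L\succcurlyeq\sin^{4r}(2\theta)\,I$. This covers cycles and discrete tori with all sides longer than $4r$, and graphs with minimum degree at least two and girth greater than $4r$. For $P_k$ with $k\ge4r$ and $\sin2\theta\ne0$, we have $M_L\succcurlyeq\kappa I$ with $\kappa=\kappa(L,a)>0$.*

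*(iii) If $q$ is transcendental, then $M_L\succ0$ for every graph and every depth. This applies to every nonzero algebraic shift.*

*Proof.* The operator $X_V$ commutes with every $D_\ell$. It anticommutes with $P_{\ell,T}$ when $\ell$ is odd and $T$ is a singleton, and commutes with it otherwise. Apply the operator in (2) to $|+\rangle$ and project onto $X_V=-1$. The result is
$$|o(\mathbf u)\rangle=\sum_ju_j\sum_{\ell\ \rm odd}P_{\ell,j}|+\rangle .$$
That eigenspace is orthogonal to $|+\rangle$, so
$$\mathbf u^\top M_L\mathbf u\ge\|o(\mathbf u)\|^2.\tag{9}$$

For $L\le2$, $|o(\mathbf u)\rangle=\sum_ju_jZ_j|+\rangle$ has norm $\|\mathbf u\|$, which proves (i). Part (ii) is proved in Appendix C.

For (iii), the matrix with entries $\langle+|Z_i|o(\mathbf e_j)\rangle$ is defined over $\mathbb Q[q,q^{-1}]$ and equals $nI$ at $q=1$. Its determinant is thus a nonzero Laurent polynomial, which has no transcendental root. Hence $o$ is injective, and (9) gives $M_L\succ0$. The last sentence follows from the Hermite–Lindemann theorem: $e^\alpha$ is transcendental for every algebraic $\alpha\ne0$ (Baker, 1975). ■

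**Remark 1 (Arithmetic is unavoidable).** Take a single edge and $\mathbf u=(1,-1)/\sqrt2$. The edge coefficient vanishes, and the even layers contribute nothing because $X_1X_2=1$ on the unperturbed states. Also $P_{2m+1,j}|+\rangle=q^{-m}Z_j|+\rangle$. Hence
$$\mathbf u^\top M_L\mathbf u=\sin^2(n\theta)/\sin^2\theta .$$
At $a=\pi$, this is positive at all depths precisely because $\pi$ is irrational, and its infimum over $L$ is zero.

**Corollary 1 (Uniform Gaussian approximation).** *For all $s>0$, with constants depending only on $L$, $\Delta$ and $a$, the error $\sup_{\mathbf x,\mathbf x'}|K-K_{\rm twin}|$ is:*

*(a) $\mathcal O(ks^3)$ on every graph, and hence $\mathcal O(k^{-1/2})$ at $s=k^{-1/2}$;*

*(b) $\mathcal O(s)$ on every graph if $L\le2$;*

*(c) $\mathcal O(s)$ on the graphs of Proposition 6(ii) if $\sin2\theta\neq0$, which includes $a=\pi$;*

*(d) $\mathcal O(s^2)$ on every graph if $a=0$.*

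*Proof.* The error is at most one, so we may assume that $s$ is small. Part (a) follows from (6), since $\|\mathbf u\|^2\le4k$ and $e^{-t}$ is 1-Lipschitz on $[0,\infty)$. If $M_L\succcurlyeq\kappa I$, then (6) bounds the relative error of the exponent by $C_2s/\kappa$, and (3) gives (b) and (c). Part (d) follows in the same way from the last assertion of Proposition 2. ■

## III. RESULTS

### A. Linear entanglement

**Corollary 2 (Forests).** *If $G$ is a forest, then*
$$\Sigma_{S,T}=c^{|\partial S\triangle\partial T|}-c^{|\partial S|+|\partial T|}.$$

*Proof.* On a forest the edge signs $\chi_e$ are independent, so (8) gives $\mu(S)=c^{|\partial S|}$. For an edge $T$, (8) is zero or purely imaginary. For a singleton $T$, it vanishes by the symmetry $z\mapsto-z$. Finally, $\partial(S\triangle T)=\partial S\triangle\partial T$. ■

Tekeli (2026, Section III.B) fitted the two-layer metric to simulated six-qubit kernels. Table I compares those fits with Corollary 2 for $P_6$ at $a=\pi$, where $c=0.62968\ldots$

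***Table I.*** *Mean of $|(M_2)_{j,j+d}|$ over $j$.*

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Corollary 2 | 28.20 | 16.57 | 2.99 | 3.29 | 0 |
| Published fit at $s=0.002$ | 28.17 | 16.55 | 2.98 | 3.26 | 0.03 |

The differences are comparable to the fitted value at $d=4$, where the exact entries vanish.

### B. Full entanglement

**Corollary 3 (Dense entanglement becomes strongly anisotropic).** *Let $G=K_k$ and $a=\pi$. Up to errors exponentially small in $k$, the eigenvalues of $M_2$ on $\mathbf 1^\perp$ and on $\mathbf 1$ are, respectively,*
$$\frac32+\frac{\pi^2}8(k-2)(k+1),\qquad\frac{k+3}2+\frac{\pi^2}8(k-1)(k+1)(k+2).$$

*Proof.* Since $\pi$ is irrational, $|\cos(2\pi^2m)|<1$ for integers $m\ne0$. Up to exponentially small terms, only sign vectors with $\sum_j\sigma_j=0$ contribute to (7). Thus $\mu(S)$ tends to $1,0,\frac12,0,\frac38$ for $|S|=0,\dots,4$. For $S,T\in\mathcal T$, $\omega(S,T)$ tends to $-\frac12$ if $S=T$ is an edge, and to zero otherwise.

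Let $B$ be the unsigned vertex–edge incidence matrix and $J$ an all-ones matrix. Up to exponentially small errors, $I+\Sigma$ is block diagonal, with vertex block $\frac32I+\frac12J$ and edge block $\frac18(3I+B^\top B+J)$. To the same accuracy,
$$M_2=\tfrac32I+\tfrac12J+\tfrac{\pi^2}8\big(3Q+Q^2+(k-1)^2J\big).$$
Now substitute $Q=(k-2)I+J$. ■

**Proposition 7 (Non-Gaussian limit).** *Let $G=K_k$, $L=2$, $a=\pi$ and $s=\tau k^{-3/2}$ with $\tau>0$ fixed. Suppose that $k^{-1/2}\sum_ju_j\to m_1$ and $k^{-1}\|\mathbf u\|^2\to m_2$ as $k\to\infty$. Then*
$$K\to\left[\frac1\pi\int_0^\pi\cos\Big(\frac{\pi\tau m_1}2\cos t\Big)\exp\Big(-\frac{\pi^2\tau^2m_2}8\sin^2t\Big)dt\right]^2,\tag{10}$$
*whereas $K_{\rm twin}\to\exp(-\pi^2\tau^2(m_1^2+m_2)/8)$.*

*Proof.* The second limit follows from Corollary 3. For the first, put $|\psi(\mathbf y)\rangle=D(\mathbf y)|+\rangle$ and $\delta=\vartheta(s\mathbf x)-\vartheta(s\mathbf x')$. The overlap is
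$$\langle\psi(s\mathbf x')|e^{-\mathrm i\sum_T\delta_TX_T}|\psi(s\mathbf x)\rangle .$$
Since $\|\psi(s\mathbf x)-\psi\|\le\|\vartheta(s\mathbf x)\|=\mathcal O(ks)\to0$, both states may be replaced by $\psi$. In operator norm,
$$\sum_T\delta_TX_T=-\pi s\Big(\sum_ju_jX_j\Big)\Big(\sum_jX_j\Big)+\mathcal O(ks+k^2s^2).$$
Let $\xi_j$ be the outcomes of measuring all the $X_j$ in $\psi$. Put $\bar\xi=k^{-1}\sum_j\xi_j$ and $\zeta=k^{-1/2}\sum_ju_j\xi_j$. The overlap is then $\mathbb E\,e^{\mathrm i\pi\tau\bar\xi\zeta}+o(1)$.

For fixed $|S|$, the argument of Corollary 3 shows that $\mathbb E\prod_{j\in S}\xi_j=\mu(S)$ tends to the probability that $|S|$ uniform signs sum to zero. This probability is $\mathbb E\cos^{|S|}\varphi$ for a uniform angle $\varphi$. It is also the corresponding moment of signs $\xi_j'$ that, given $\varphi$, are independent with mean $\cos\varphi$.

Each joint moment of $(\bar\xi,\zeta)$ is a linear combination of finitely many such moments, with the same coefficients for $\xi$ and $\xi'$. By inclusion–exclusion over coinciding indices, these coefficients are fixed polynomials in the sums $\sum_jk^{-p}(u_j/\sqrt k)^{p'}$ with $p+p'\ge1$. The hypotheses make all these sums bounded, so the two models have the same limiting moments.

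In the primed model, the Lindeberg theorem applied conditionally on $\varphi$ gives the limit
$$\big(\cos\varphi,\ m_1\cos\varphi+\sqrt{m_2}\,g\sin\varphi\big),$$
where $g$ is an independent standard normal variable. Hoeffding's inequality gives convergence of all moments. The limit is sub-Gaussian and thus determined by its moments, so it is also the limit in law of $(\bar\xi,\zeta)$. Average over $g$, substitute $t=2\varphi$, and take the squared modulus to obtain (10). ■

The state $\psi$ here is a one-axis twisted state (Kitagawa & Ueda, 1993), a connection also noted by Egginger et al. (2026).

## IV. DISCUSSION

### A. Degree sets the range of the surrogate

On a bounded-degree graph, the quadratic approximation to $1-K$ breaks down for typical inputs near $s\asymp k^{-1/2}$, where $s^2\mathbf u^\top M_L\mathbf u$ reaches one. The Gaussian surrogate has no such limit in the cases covered by Corollary 1(b)–(d). For one layer, (5) says that its worst-case error tends to zero if and only if $s\Delta\to0$.

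### B. The metric does not determine the kernel

At $m_1=0$, the limit (10) is $e^{-2w}I_0(w)^2$, where $w=\pi^2\tau^2m_2/16$ and $I_0$ is the modified Bessel function. It decays like $1/(2\pi w)$, while the surrogate is $e^{-2w}$. The two agree through second order in the bandwidth, yet their difference does not vanish as $s\to0$ along this scaling. The second layer also changes the anisotropy of the complete graph: the ratio of the two eigenvalues tends to two for one layer, and is asymptotic to $k$ for two.

## V. LIMITATIONS

**The constants are conservative.** Proposition 1 has the exact order in $s$ and $\Delta$. The dependence on $L$ and $\Delta$ in Proposition 2 is not claimed to be optimal, and its numerical constants are too large to certify the bandwidths used in practice.

**One positivity statement remains conditional.** At $a=\pi$, parts (i) and (ii) of Proposition 6 are unconditional. Positivity for all graphs at all depths follows from part (iii) if $e^{2\mathrm i\pi^2}$ is transcendental. Schanuel's conjecture, applied to $\mathrm i\pi$ and $2\mathrm i\pi^2$, implies this. A proposed proof of that conjecture is reported in arXiv:2612.21913; we have not checked it and do not rely on it.

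**The hardness result is symbolic.** Proposition 5 concerns three-layer formulas valid for all shifts. It does not exclude numerical approximation at $a=\pi$.

**The analysis concerns ideal kernels.** We ran no new simulations and make no claims about noise or predictive accuracy.

## VI. CONCLUSIONS

The signless Laplacian expansion extends to a uniform Gaussian approximation whose one-layer error has exact order $\min\{1,s\sqrt\Delta+s^2\Delta^2\}$. Uniform approximation with an explicit metric also holds for two layers on all bounded-degree graphs, and for every fixed depth on long paths and cycles. The fully entangled two-layer map instead converges to the kernel (10).

## APPENDIX A. PROOF OF PROPOSITION 2

The first lemma uses the inductive method of Dobrushin (1996); compare Bravyi et al. (2021).

**Lemma A1 (No zeros).** *Let $(O_\alpha)$ be a finite ordered family of operators, with $O_\alpha$ acting on a nonempty set $B_\alpha$ of qubits. Suppose that each $B_\alpha$ meets $B_\beta$ for at most $N$ indices $\beta$, including $\alpha$, where $N\ge8$. Suppose also that $\|O_\alpha\|\le1/(15N)$. Then, for every index set $\mathcal I$, the quantity $\mathcal Z(\mathcal I)=\langle+|\prod_{\alpha\in\mathcal I}(1+O_\alpha)|+\rangle$ is nonzero, and*
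$$\big|\mathcal Z(\mathcal I)/\mathcal Z(\mathcal I\setminus\alpha)-1\big|\le1/N\qquad(\alpha\in\mathcal I).$$

*Proof.* Call two indices adjacent when their sets meet. Since $|+\rangle$ is a product state, the weight $w(C)=\langle+|\prod_{\beta\in C}O_\beta|+\rangle$ factorises over connected components. Expand $\mathcal Z(\mathcal I)$ and group the terms by the component containing $\alpha$:
$$\mathcal Z(\mathcal I)-\mathcal Z(\mathcal I\setminus\alpha)=\sum_{\substack{C\subseteq\mathcal I\text{ connected}\\ \alpha\in C}}w(C)\,\mathcal Z(\mathcal I\setminus\bar C).\tag{A1}$$
Here $\bar C$ consists of $C$ and its neighbours, so $|\bar C|\le N|C|$.

We induct on $|\mathcal I|$. Removing indices one at a time gives
$$|\mathcal Z(\mathcal I\setminus\bar C)/\mathcal Z(\mathcal I\setminus\alpha)|\le(1-1/N)^{-N|C|}\le3^{|C|}.$$
There are at most $(4N)^{m-1}$ connected sets of size $m$ containing $\alpha$. Indeed, each is specified by one of at most $4^{m-1}$ rooted plane trees, with at most $N$ choices per edge. Dividing (A1) by $\mathcal Z(\mathcal I\setminus\alpha)$ therefore gives the bound $\sum_{m\ge1}(4N)^{m-1}(5N)^{-m}=1/N$. In particular, $\mathcal Z(\mathcal I)\ne0$. ■

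**Lemma A2 (From gradients to Hessians).** *Let $f$ be holomorphic near the polydisc $\|\mathbf z\|_\infty\le\rho$, with $|\partial_jf|\le g$ there for every $j$. Then its Hessian has Euclidean operator norm at most $2g/\rho$ on $\|\mathbf z\|_\infty\le\rho/2$.*

*Proof.* Apply Cauchy's estimate to $t\mapsto\partial_jf(\mathbf z+t\mathbf h)$ for complex $\mathbf h$ with $\|\mathbf h\|_\infty\le1$. This bounds every absolute row sum of the Hessian by $2g/\rho$. Symmetry gives the same bound for the columns, and the Schur test applies. ■

Step 1 (Complex extension). By (1), the overlap $\langle\phi(\mathbf y')|\phi(\mathbf y)\rangle$ extends to an entire function $\mathcal A(\mathbf y,\mathbf y')$. It is the expectation of an ordered product of the factors $e^{\mathrm i\vartheta_T(\mathbf y')P_{\ell,T}}$ and $e^{-\mathrm i\vartheta_T(\mathbf y)P_{\ell,T}}$. Write each factor as $1+O_\alpha$, with $B_\alpha=\mathcal B_{\ell-1}(T)$.

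Two of these sets meet only if the corresponding members of $\mathcal T$ are within distance $2L-2$. We have $|\mathcal B_t(T)|\le2\sum_{j=0}^t(\Delta-1)^j\le2\Delta^t$. Each vertex belongs to at most $2\Delta$ members of $\mathcal T$, and each member labels $2L$ factors. We may therefore take $N=8L\Delta^{2L-1}$.

On the polydisc of radius $\rho=1/(16bN)$ we have $|\vartheta_T|\le b\rho$, so $\|O_\alpha\|\le e^{b\rho}-1\le1/(15N)$. By Lemma A1, $\mathcal A$ has a holomorphic logarithm near this polydisc that vanishes at the origin.

Step 2 (Gradient). The expression $\mathcal Z(\mathcal I)/\mathcal Z(\mathcal I\setminus\alpha)-1$ is linear in $O_\alpha$. Lemma A1 holds for every admissible $O_\alpha$, so this linear functional has norm at most $15$. Also $|\mathcal Z(\mathcal I\setminus\alpha)/\mathcal Z(\mathcal I)|\le8/7$.

Each coordinate of $\mathbf y$ or $\mathbf y'$ occurs in at most $2L\Delta$ factors, each with derivative of norm at most $be^{1/128}$. Hence every first partial derivative of $\log\mathcal A$ is bounded by $35bL\Delta$. Put
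$$\Lambda(\mathbf y,\mathbf y')=\log\mathcal A(\mathbf y,\mathbf y')+\log\mathcal A(\mathbf y',\mathbf y).$$
At real points this is the logarithm of the fidelity. Its first partial derivatives are bounded by $g=70bL\Delta$.

Step 3 (Hessian). By Lemma A2, $\mathcal H=\nabla^2_{\mathbf y}\Lambda$ has norm at most $2g/\rho$ on the polydisc of radius $\rho/2$. Suppose $\|\mathbf y\|_\infty,\|\mathbf y'\|_\infty\le s\le\rho/2$. Apply the Schwarz lemma to $\tau\mapsto\mathcal H(\tau\mathbf y,\tau\mathbf y')-\mathcal H(0,0)$ on $|\tau|\le\rho/(2s)$. Since $\mathcal H(0,0)=-2M_L$, we obtain
$$\|\mathcal H(\mathbf y,\mathbf y')+2M_L\|\le8gs/\rho^2.\tag{A2}$$

Step 4 (Integration). On the real diagonal, $\Lambda$ attains its maximum value zero, so its gradient vanishes there. With $\mathbf y'=s\mathbf x'$ and $\mathbf v=s\mathbf u$, Taylor's formula gives
$$\log K=\int_0^1(1-t)\,\mathbf v^\top\mathcal H(\mathbf y'+t\mathbf v,\mathbf y')\,\mathbf v\,dt .$$
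Inserting (A2) proves (6), because $4g/\rho^2=C_2$.

Step 5 (Zero shift). If $a=0$, then $P_{\ell,T}=R_T^\ell$ is a real matrix. Complex conjugation shows that the fidelity is an even function of the angles $(\vartheta,\vartheta')$, regarded as free variables. The $X_T$ fix $|+\rangle$, so the quadratic term of its logarithm is $-n^2\|\vartheta-\vartheta'\|^2$.

The edge angles are now quadratic in $\mathbf y$. Thus $\Lambda=-n^2\|\mathbf y-\mathbf y'\|^2$ up to terms of degree at least four. Consequently $M_L=n^2I$, and the function in Step 3 has a double zero at $\tau=0$. The Schwarz lemma gains a further factor $2s/\rho$. ■

## APPENDIX B. PROOF OF PROPOSITION 1

All constants in this appendix depend only on $a$. Put
$$\delta=\vartheta(s\mathbf x)-\vartheta(s\mathbf x')=sW\mathbf u+s^2\mathbf h,$$
where $h_{\{i,j\}}=x_ix_j-x_i'x_j'$ and $h_{\{j\}}=0$. Then $K=|\mathbb E_ze^{\mathrm iF}|^2$ with $F=\sum_T\delta_T\chi_T$.

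Step 1 (A smaller gradient). Let $N=8\Delta$, and temporarily let $\delta$ be any complex vector with $\|\delta\|_\infty\le1/(16N)$. We have
$$\mathbb E_ze^{\mathrm iF}=\mathcal Z(\mathcal T)\prod_T\cos\delta_T,\qquad O_T=\mathrm i\tan(\delta_T)Z_T,$$
and Lemma A1 applies.

The weight $w(C)$ vanishes unless the members of $C$ have empty symmetric difference, which forces $|C|\ge3$. Given such a connected set containing $T$, delete a leaf other than $T$ from a spanning tree. The remaining set is connected and determines the deleted member. Hence at most $(4N)^{m-2}$ sets of size $m$ contribute to (A1), and
$$|\mathcal Z(\mathcal T)/\mathcal Z(\mathcal T\setminus T)-1|\le\sum_{m\ge3}(4N)^{m-2}(5N)^{-m}\le N^{-2}.$$
The expression inside the modulus is linear in $\tan\delta_T$, and the bound holds whenever $|\tan\delta_T|\le1/(15N)$. Its slope is thus at most $15/N$ in modulus. It follows that every first partial derivative of $\log\mathbb E_ze^{\mathrm iF}$ is $\mathcal O(1/N)$.

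Step 2 (Cumulants). The function $\Lambda(\delta)=\log\mathbb E_ze^{\mathrm iF}+\log\mathbb E_ze^{-\mathrm iF}$ is even and vanishes at zero. By Lemma A2, its Hessian has norm $\mathcal O(1)$ on the polydisc of radius $1/(32N)$.

Now fix a real $\delta\neq0$ and put $\eta=32N\|\delta\|_\infty$. Then $|\Lambda(\tau\delta)|=\mathcal O(|\tau|^2\|\delta\|^2)$ for $|\tau|\le1/\eta$. By Cauchy's estimates, the coefficient of $\tau^{2j}$ is $\mathcal O(\eta^{2j-2}\|\delta\|^2)$, uniformly in $j$. For $\eta\le\frac12$, we conclude that
$$\log K=-\|\delta\|^2+\frac{\kappa_4}{12}+\mathcal O(\eta^4\|\delta\|^2),\qquad\kappa_4=\mathcal O(\eta^2\|\delta\|^2),\tag{B1}$$
where $\kappa_4$ is the fourth cumulant of $F$.

Step 3 (Upper bound). For $s\le1$ we have $\|\delta\|_\infty\le2bs$, so $\eta=\mathcal O(s\Delta)$. Since $|h_{\{i,j\}}|\le|u_i|+|u_j|$,
$$\|\mathbf h\|^2\le2\Delta\|\mathbf u\|^2\le2\Delta\|W\mathbf u\|^2 .$$
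For $s\le c_1/\Delta$ this gives $\|\delta\|^2=s^2\|W\mathbf u\|^2(1+\mathcal O(s\sqrt\Delta))$, and (B1) proves (4). Decrease $c_1$ so that $|\varepsilon|\le\frac12$. The upper bound in (5) then follows from (3) when $s\le c_1/\Delta$, and is trivial otherwise.

Step 4 (Amplification). Rescaling the inputs shows that $\mathcal E(\Delta,s)$ is nondecreasing in $s$. It therefore suffices to prove the lower bound for $s\le c_1/\Delta$, where we may decrease $c_1$ further.

Suppose an example has $t=s^2\|W\mathbf u\|^2\in(0,1]$ and relative error $\varepsilon$ in (4). Both kernels are multiplicative over components. Taking $\lceil1/t\rceil$ disjoint copies preserves $\varepsilon$ and moves $t$ into $[1,2]$. The mean value theorem then gives $\mathcal E\ge e^{-3}|\varepsilon|$. Both examples below use $K_{\Delta,\Delta}$, and both have $t\le1$ when $c_1$ is small.

Step 5 (The four-cycle term). Take $\mathbf x=-\mathbf x'=\frac12\mathbf 1$. Then $\mathbf h=0$, and $\delta_T$ equals $s$ on vertices and $-2as$ on edges, so $t\asymp s^2\Delta^2$. Expanding $\mathbb EF^4$ gives
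$$\kappa_4=24\sum_C\prod_{T\in C}\delta_T-2\sum_T\delta_T^4,$$
where $C$ runs over four-element subsets of $\mathcal T$ with empty symmetric difference.

Each such $C$ contains an even number of singletons, hence an even number of edges, so its product is positive. The four-cycles alone supply $\binom\Delta2^2$ terms. Thus $\kappa_4\gtrsim s^4\Delta^4$ for $\Delta\ge\Delta_0(a)$. By (B1) and Step 4,
$$\mathcal E\gtrsim s^2\Delta^2\qquad(\Delta\ge\Delta_0).\tag{B2}$$

Step 6 (The pair-phase term). On one side take $x_j=-x_j'=\frac12(1+\Delta^{-1/2})$. On the other take $x_j=0$ and $x'_j=1$. Every edge then has $u_i+u_j=\Delta^{-1/2}$ and $h_e=\frac12(1+\Delta^{-1/2})$. Consequently
$$\|W\mathbf u\|^2\asymp\Delta,\qquad|\mathbf h^\top W\mathbf u|\asymp\Delta^{3/2},\qquad\|\mathbf h\|^2\le\Delta^2 .$$
By (B1) and Step 4, there are constants $c_3,C_3>0$ such that
$$\mathcal E\ge c_3\,s\sqrt\Delta-C_3\,s^2\Delta^2.\tag{B3}$$
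For $\Delta<\Delta_0$ and small $c_1$, (B3) alone gives the lower bound in (5). For $\Delta\ge\Delta_0$, add a sufficiently large multiple of (B2) to (B3). ■

## APPENDIX C. PROOF OF PROPOSITION 6(ii)

The case $r=0$ is part (i), so let $r\ge2$. The last odd layer is $\ell=r+1$. Write $\Pi_v=(1-X_v)/2$.

Step 1 (The edge of the light cone). Let $v_{-r},\dots,v_0=j,\dots,v_r$ be the unique shortest path between its ends. Put $O_0=Z_j$ and $O_{t+1}=D_{r-t}^\dagger O_tD_{r-t}$, so that $O_r=P_{r+1,j}$. The operator $O_t$ is supported in $\mathcal B_t(j)$. At a vertex at distance exactly $t$ from $j$, its Pauli expansion contains only $I$ and $Z$ if $t$ is even, and only $I$ and $X$ if $t$ is odd.

We claim that the part of $O_t$ acting nontrivially at both $v_t$ and $v_{-t}$ is $\sin^{2t}(2\theta)$ times a unitary. This is clear for $t=0$.

For the inductive step, uniqueness of the path implies that $v_{\pm t}$ is the only neighbour of $v_{\pm(t+1)}$ in $\mathcal B_t(j)$. Let $e_\pm$ be the two corresponding edges. All other gates containing $v_{t+1}$ or $v_{-t-1}$ commute with $O_t$ and drop out.

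Conjugation by the gate on $e_\pm$ fixes the Pauli terms that commute with $R^{r-t}_{e_\pm}$, and multiplies the others on the right by $c-\mathrm i\sin(2\theta)R^{r-t}_{e_\pm}$. The latter terms are exactly those acting nontrivially at $v_{\pm t}$. The part acting nontrivially at both new vertices is therefore the previous part multiplied by $-\sin^2(2\theta)R^{r-t}_{e_+}R^{r-t}_{e_-}$. The remaining gates avoid both new vertices and conjugate this part by a unitary. This proves the claim.

At $t=r$, the factors at both ends are $Z$, and $\Pi_v$ annihilates the contribution to $O_r|+\rangle$ of terms with the identity at $v$. Hence
$$\|\Pi_{v_r}\Pi_{v_{-r}}P_{r+1,j}|+\rangle\|=|\sin2\theta|^{2r}.$$

Step 2 (Isolating one coordinate). A ball of radius at most $r$ contains both $v_r$ and $v_{-r}$ only if it has radius $r$ and centre $j$. No other term of $o(\mathbf u)$ survives the two projections, so
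$$\|\Pi_{v_r}\Pi_{v_{-r}}o(\mathbf u)\|^2=\sin^{4r}(2\theta)\,u_j^2 .$$

Step 3 (Summation). Expand $o(\mathbf u)$ in the orthonormal basis $Z_S|+\rangle$. Every set $S$ that occurs lies in a ball of radius $r$. It therefore contains the chosen pair of ends for at most one vertex $j$. Summing Step 2 over the vertices that admit such a path gives
$$\|o(\mathbf u)\|^2\ge\sin^{4r}(2\theta)\sum_ju_j^2.\tag{C1}$$
Together with (9), this proves the first assertion. In a cycle or torus, use a straight segment. In a graph of girth greater than $4r$, use any nonbacktracking path, since a second path of length at most $2r$ with the same ends would create a cycle of length at most $4r$.

Step 4 (The ends of a path). On $P_k$, (C1) controls all coordinates with $r<j\le k-r$. For $j\le r$, the induction of Step 1 along a single arm gives $\|\Pi_{j+r}P_{r+1,j}|+\rangle\|=|\sin2\theta|^r$. Every other term of $o(\mathbf u)$ that reaches vertex $j+r$ has its index in $\{j+1,\dots,j+2r\}$. Thus
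$$|\sin2\theta|^r\,|u_j|\le\|o(\mathbf u)\|+n\sum_{i=j+1}^{j+2r}|u_i| .$$
Since $j+2r\le k-r$, downward induction from $j=r$ gives $|u_j|\le C(L,a)\|o(\mathbf u)\|$. The other end is symmetric. Adding these $2r$ coordinates to (C1) and using (9) yields $M_L\succcurlyeq\kappa(L,a)I$. ■
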